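# Robust Exponential and Doubly Exponential Lower Bounds for Scarf's Integer Programming Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's integer programming algorithm converges to a dual simplex algorithm as the grid is refined, and it was hoped that it would share the efficiency of that limit. We construct programs with $n$ variables and $n$ constraints on which the limit algorithm makes no pivot and rounding up gives the integer optimum. Scarf's algorithm nevertheless needs $2^{\Omega(n)}$ steps to close the last fraction $1/n^2$ of the gap between the linear and integer optima. The bound holds for every order of the constraints, for every perturbation of the matrix of size at most $cn^{-5}$, and, on each grid, for all but a fraction $2/n$ of the right hand sides. In particular, the smoothed number of steps is not polynomial.

With exponentially many constraints in a prescribed order, the number of steps can be doubly exponential in $n$. For integer matrices with entries bounded by $\Delta\ge 2^{Cn}$, the worst case number of primitive sets on the path that contain the linear optimum is $\Delta^{2^{n+O(\log n)}}$. Here $c$ and $C$ are absolute constants.

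**Key words:** dual simplex algorithm, integer programming, primitive sets, Scarf's algorithm, smoothed analysis

## I. Introduction

Scarf [1981a] proposed to solve the integer program

$$\max\ a_0x\quad\text{s.t.}\quad a_jx\ge b_j,\ \ j=1,\dots,m,\qquad x\in\mathbb Z^n,$$

by a walk through primitive sets. Each step exchanges one lattice point for another, much as a pivot exchanges one column of a basis. White, Caplin and Van der Heyden [1982] made this analogy exact. They identified a dual simplex path, the *limit path*, which is covered by Scarf's primitive sets on every grid, and to which those sets shrink as the grid is refined. This led them to hope that the discrete algorithm would share some of the efficiency of the simplex method. They also suggested starting it at the solution of the linear program.

The efficiency of the simplex method has since received mathematical explanations. Despite the examples of Klee and Minty [1972], suitable variants are polynomial on average [Adler and Megiddo, 1985; Todd, 1986] and after a small random perturbation of arbitrary data [Spielman and Teng, 2004]. An isolated bad example is therefore not a fair test of Scarf's algorithm. Its path can also be long for plain reasons, such as a long distance to travel on a fine grid, or badly conditioned data. The real question is whether the path is short when the linear program is already solved and the data are well conditioned and generic.

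We show that it need not be. Our first construction has $n$ constraints and a constraint matrix close to the identity. The limit path is a single ray, and the integer optimum is the linear optimum rounded up. Scarf's algorithm still takes exponentially many steps after it has closed almost all of the gap between the two. None of the following remedies removes the difficulty.

1. *Perturbing the data.* The bound holds throughout a neighborhood of inverse polynomial radius.
2. *Reordering the constraints.* The bound holds for every order. It even holds for every labeling that chooses a violated constraint as a function of the set of violated constraints.
3. *Averaging over right hand sides or refining the grid.* The bound holds whenever the coordinates of the linear optimum are not very close to grid values.

Our second construction addresses the dependence on the number of variables alone. With fewer than $2^{n+2}$ constraints in a prescribed order, the algorithm can take $7^{2^{n-2}-1}$ steps from the starting set of White, Caplin and Van der Heyden. The limit path is again a single ray. More generally, the worst case grows as a power of the largest matrix entry, and we determine the exponent up to a factor polynomial in $n$. For comparison, integer programs can be solved in $n^{O(n)}$ times a polynomial in the input length [Kannan, 1987].

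These bounds count replacement steps and are unconditional. They do not follow from the hardness of integer programming, since a replacement step is itself an integer program. The closest earlier results that we know concern other algorithms. Hirsch, Papadimitriou and Vavasis [1989] proved exponential bounds for fixed point algorithms that use function values only. Chen, Deng and Teng [2009] excluded a polynomial smoothed bound for the Lemke–Howson algorithm under a complexity assumption. Black [2024] gave worst case bounds for broad classes of simplex pivot rules. On the positive side, Faenza, He and Sethuraman [2023] proved polynomial convergence of the algorithm behind Scarf's lemma for stable marriages.

Our results do not cover arbitrary labelings, perturbations of constant size, or completely random matrices. The doubly exponential bound is proved for one order of the constraints only.

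Section II recalls the algorithm and the known results that we use. Section III turns a run of the algorithm into a continuous motion of the inequalities. Section IV contains the robust exponential bound. Section V contains the doubly exponential bound and the corresponding upper bound.

## II. Primitive Sets, Labeling Rules, and the Limit Path

Let $A$ be the matrix with rows $a_0,\dots,a_m$. We work under the hypotheses of White, Caplin and Van der Heyden.

**2.1. Boundedness and Nondegeneracy Assumptions:** The only vector $d$ with $Ad\ge0$ is $d=0$. Any $n$ rows of $A$ are linearly independent.

Row $j$ orders the lattice points by the value of $a_jx$, with ties broken by the lexicographic order of $Ax$. We adjoin *slacks* $s^0,\dots,s^m$, where $a_js^j=-\infty$ and $a_is^j=+\infty$ for $i\ne j$.

**2.2. Definition: Primitive Set:** A set $S$ of $m+1$ lattice points and slacks is *primitive* if no lattice point lies strictly above the minimum of $S$ in each of the $m+1$ orders. Its *placement* is the vector $t(S)$ with coordinates $t_j(S)=\min_{x\in S}a_jx$, and its *objective value* is $t_0(S)$. It *contains* a point $y\in\mathbb R^n$ if $Ay\ge t(S)$.

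Each element of $S$ is the minimum of exactly one row. A *replacement step* removes one element and presses the corresponding inequality in until it meets another element. That element's own inequality is then relaxed until a new primitive set is formed.

**2.3. Definition: Labeling Rules:** A *labeling rule* gives label $0$ to each feasible lattice point, label $j$ to $s^j$, and the index of some violated constraint to each infeasible lattice point. The rule is *combinatorial* if the label of a lattice point is determined by the set of constraints it violates. *Scarf's rule* chooses the violated constraint of largest index.

A combinatorial rule may depend on $A$ and $b$ in any way. Scarf's rule is combinatorial for every order of the constraints.

A primitive set is *completely labeled* if it bears all labels, and *almost completely labeled* if it bears all labels except $0$. A *run* is a finite sequence of replacement steps that ends at a completely labeled set, in which each step leaves an almost completely labeled set by removing an element with the doubled label.

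We write $x^*$ for the linear optimum, and $z_{LP}$ and $z_{IP}$ for the two optimal values. A completely labeled set includes a feasible point or $s^0$, so its objective value is at most $z_{IP}$.

**2.4. Theorem** [Scarf, 1981a]**:** Under Scarf's rule, the almost completely labeled sets form a single path of replacement steps leading to the unique completely labeled set. The objective value never increases along this path.

The *limit path* consists of the points $y$ for which there are indices $1\le j_1<\dots<j_n$ with the following properties:

- $y$ satisfies all constraints after $j_1$;
- $y$ meets constraints $j_2,\dots,j_n$ with equality, and $a_{j_1}y\le b_{j_1}$;
- a strictly positive combination of $a_0,a_{j_1},\dots,a_{j_n}$ vanishes.

**2.5. Theorem** [White, Caplin and Van der Heyden, 1982]**:** Each point $y$ of the limit path is contained in a primitive set on Scarf's path.

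Their proof constructs the set. It places inequality $j_1$ through $y$ and the later constraints at their right hand sides, and sends the earlier constraints to their slacks. It then relaxes the objective until a lattice point is met, and finally relaxes inequalities $j_1,\dots,m$ in turn.

Under Scarf's rule, let $T$ denote the number of sets on the path that contain $x^*$. Every set on the path has $t_j<b_j$ for $j\ge1$, so it contains $x^*$ exactly when $t_0\le z_{LP}$. These sets form the tail of the path, and $T-1$ steps lead from the first of them to the solution.

Finally, replacing $\mathbb Z^n$ by the grid $h^{-1}\mathbb Z^n$, where $h$ is a positive integer, amounts to replacing $b$ by $hb$.

## III. The Trace of a Run

Primitive sets are hard to describe, and a small perturbation of $A$ can change them. We therefore follow only the positions of the inequalities. These move continuously, so the intermediate value theorem can be used to force oscillations.

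**3.1. Definition: Trace:** Give each step of a run one unit of time. Suppose that a step leads from $S$ to $S'$, and let $E=S\cap S'$. During the first half of the step, raise one coordinate to move from $t(S)$ to $t(E)$. During the second half, lower another coordinate to reach $t(S')$. The resulting continuous curve in $[-\infty,\infty]^{m+1}$ is the *trace* of the run.

The two coordinates are different, so every coordinate is monotone during each step. We say that a placement $t$ *admits* a lattice point $x$ if $Ax\ge t$.

**3.2. Lemma:** Every placement $t$ on the trace has the following properties.

(i) $t_j<b_j$ for all $j\ge1$.

(ii) No lattice point satisfies $a_jx>t_j$ for all $j\ge0$.

(iii) If $j\ge1$ and $t_j>-\infty$, then $t$ admits a lattice point with label $j$.

**Proof:** Throughout the step we have $t\le t(E)$, and $E$ bears the labels $1,\dots,m$. The element of $E$ with label $j$ has $a_jx<b_j$, which gives (i). That element is a lattice point unless $t_j=-\infty$, which gives (iii). Also $t\ge t(S)$ or $t\ge t(S')$, which gives (ii). ∎

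Call a placement *consistent* with $b$ and the labeling rule if it satisfies (i)–(iii). Properties (i) and (ii) give the following principle.

**3.3. Blocking Principle:** If $t$ is consistent and a lattice point $x$ has $a_0x>t_0$, then $a_jx\le t_j$ for some constraint $j$ that $x$ violates.

This principle bounds the coordinates of $t$ from below, and (iii) bounds them from above. The next lemma converts their oscillations into steps.

**3.4. Lemma:** Let $p<q$ be real numbers. Suppose that a time interval contains $N$ subintervals with disjoint interiors, on each of which $t_j$ takes a value at most $p$ and a value at least $q$. Then the interval overlaps at least $N$ steps.

**Proof:** Truncate $t_j$ to $[p,q]$. Its total variation on the interval is at least $N(q-p)$. By monotonicity, each step contributes at most $q-p$. ∎

## IV. Long Paths Near the Identity Matrix

Consider minimizing the sum of the variables subject to lower bounds on them. The integer solution is found by rounding up, and the picture around it hardly depends on the right hand side. Many lattice points violate a given bound by the same amount. A small change in the matrix can therefore rank them in an elaborate way without changing the solution.

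We choose the ranking so that $k$ of the inequalities settle at $k$ different levels. The construction is symmetric in these inequalities, and the labeling rule decides only which of them takes which level. Within its level, each inequality is low when its two predecessors are high, and high when either of them is low. This relation multiplies oscillations from one level to the next.

**4.1. Definition: The Matrix $A^*$:** Fix $n\ge18$ and $0<\gamma\le1/2$. Put

$$k=\lfloor n/6\rfloor,\qquad \varepsilon=\frac{\gamma}{2000n^2},\qquad \delta=\frac{\varepsilon}{20n}.$$

There are $k$ *main* variables, indexed by $i=1,\dots,k$. The others are *auxiliary*. There is one auxiliary variable $i\tau$ for each $i$ and each of the five types $\tau$ below, and there are $n-6k$ further ones with no type.

| type $\tau$ | $N$ | $H$ | $R_0$ | $R_1$ | $R_2$ |
|---|---|---|---|---|---|
| $g_\tau$ | $0$ | $24$ | $0$ | $12$ | $16$ |
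| $f_\tau$ | $0$ | $0$ | $30$ | $36$ | $48$ |
| $w_\tau$ | $1$ | $-2k$ | $2k+1$ | $2k$ | $4k+1$ |

For $d\in\mathbb R^n$, let $V(d)$ be the sum of all auxiliary coordinates, and let

$$U_i(d)=\sum_\tau(200n+g_\tau)\,d_{i\tau}+\sum_{l,\tau}(10-f_\tau)\,d_{l\tau},\qquad W(d)=\sum_{l,\tau}w_\tau\, d_{l\tau}.$$

The matrix $A^*$ has an objective row and one constraint row for each variable:

$$\begin{aligned}
a_0^*d&=-\textstyle\sum_vd_v+\varepsilon W(d),\\
a_i^*d&=d_i+\varepsilon U_i(d)&&\text{for main } i,\\
a_v^*d&=d_v-\varepsilon V(d)&&\text{for auxiliary } v.
\end{aligned}$$

For a matrix $A$ of this shape, let $B$ be its $n\times n$ block of constraint rows. Call a point *$\gamma$-fractional* if each coordinate is at distance at least $\gamma$ from the integers. Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers.

**4.2. Theorem:** Let $A$ be any matrix whose entries are within $\delta$ of those of $A^*$. Then $A$ satisfies (2.1). For every $b$ such that $x^*=B^{-1}b$ is $\gamma$-fractional, the following hold.

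(a) The point $x^*$ is the linear optimum, the limit path is a single ray, and $\lceil x^*\rceil$ is the unique integer optimum.

(b) Under any combinatorial rule, every run that starts at an objective value of at least $z_{IP}+(z_{LP}-z_{IP})/n^2$ has at least $F_{k-2}$ steps.

(c) Under Scarf's rule, for any order of the constraints, $T\ge F_{k-2}$.

We prove (2.1) and (a) first. Parts (b) and (c) will follow from three lemmas.

**Proof of (2.1) and (a):** Put $\rho=\gamma/(9n)$. Since $(200n+35)\varepsilon\le\rho$, the entries of $a_0$ are within $\rho$ of $-1$, and the entries of $B$ are within $\rho$ of those of the identity.

Suppose that $a_0d\ge0$ and that $a_vd\ge-r$ for all constraints $v$, where $r\ge0$. Then $\sum_vd_v\le\rho\|d\|_1$, and the negative part of each $d_v$ is at most $r+\rho\|d\|_1$. Hence $\|d\|_1\le2nr+(2n+1)\rho\|d\|_1$, which gives

$$\|d\|_1\le 5nr/2.\tag{4.3}$$

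The case $r=0$ shows that the boundedness assumption holds, that $B$ is invertible, and that $x^*$ is the linear optimum. It also shows that every coordinate of $-a_0B^{-1}$ is positive. Nondegeneracy follows. The limit path is the ray on which the first constraint is relaxed and the others hold with equality.

Let $\hat x=\lceil x^*\rceil$, and call an integer vector $d$ *near* if $\|d\|_1\le5n$. For such $d$, the number $a_v(\hat x+d)-b_v$ differs from $d_v+(\hat x-x^*)_v$ by at most $6n\rho=2\gamma/3$. Since $\gamma\le(\hat x-x^*)_v\le1-\gamma$, we obtain

$$\hat x+d\ \text{ violates constraint } v\iff d_v\le-1\qquad(d\text{ near}).\tag{4.4}$$

Thus $\hat x$ is feasible. If a lattice point $\hat x+d$ is feasible and $a_0d\ge0$, then (4.3) with $r=2$ shows that $d$ is near. Then $d\ge0$ by (4.4), and so $d=0$. ∎

We now move the origin to $\hat x$, so that $z_{IP}=0$. At a near point, each row of $A$ has a value within $5n\delta=\varepsilon/4$ of the corresponding value for $A^*$. The oscillations will occur while $t_0$ crosses the *window*

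$$(2k-\tfrac12)\varepsilon\le t_0\le(2k+\tfrac12)\varepsilon .$$

A *team* is a lattice point of the following form. Choose a nonempty set $Z$ of main indices, its *members*, and a type $\tau(i)$ for each member. Set $d_i=-1$ and $d_{i\tau(i)}=1$ for $i\in Z$, and set all other coordinates to zero. A team is near, violates exactly the constraints in $Z$, and has $a_0^*d=\varepsilon W(d)$.

Put $\lambda_j=200n+10j-30$. Three kinds of team are called *standard*. For a team with $j$ members their values are as follows.

| kind | members not of type $N$ | $W$ | $U_i-\lambda_j$ for a member $i$ |
|---|---|---|---|
| 0 | one $R_0$ | $2k+j$ | $0$ for all members |
| 1 | one $R_1$ | $2k+j-1$ | $6$ for $R_1$; $\ -6$ for $N$ |
| 2 | one $R_2$ and one $H$ | $2k+j-1$ | $6$ for $H$; $\ -2$ for $R_2$; $\ -18$ for $N$ |

All standard teams have $a_0d>t_0$ throughout the window, except those of kind 1 with a single member. These have $a_0d<t_0$ at the top of the window and $a_0d>t_0$ at the bottom.

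For main $i$, define $u_i$ by $t_i=-1+\varepsilon u_i$. When $t$ is consistent, we have two tests.

- If a team has $a_0d>t_0$, then some member has $U_i(d)\le u_i+\frac14$.
- If a near point is admitted and $d_i=-1$, then $U_i(d)\ge u_i-\frac14$.

Applying the first test to teams of kind 0 shows that, within the window,

$$\max_{i\in Z}u_i\ge\lambda_{|Z|}-\tfrac14\qquad\text{for every nonempty } Z.\tag{4.5}$$

**4.6. Lemma:** Let $t$ be consistent, with $t_0$ in the window. Every admitted point is near and has all coordinates at least $-1$. If it violates a main constraint, it is a standard team.

**Proof:** Let $e_v$ be a unit vector. The point $-e_v$ violates only constraint $v$ and has objective value above the window. By the blocking principle, $t_v\ge-1-\rho$. An admitted point $d$ is therefore near, by (4.3). It also satisfies $d_v\ge-1-\rho-5n\rho>-2$ for every $v$.

Suppose that the set $Z$ of main indices with $d_i=-1$ is nonempty. For $i\in Z$, the second test and (4.5) give

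$$U_i(d)\ge\lambda_1-\tfrac12>190n .$$

If no $d_{i\tau}$ were positive, we would have $U_i(d)\le38\|d\|_1\le190n$. So each $i\in Z$ has a positive coordinate $d_{i\tau}$.

Next suppose that the set $D$ of auxiliary indices with $d_v=-1$ is nonempty. Let $d'$ equal $-1$ on $D$ and $0$ elsewhere. Its objective value is above the window, so $a_vd'\le t_v$ for some $v\in D$. The point $d$ has a positive auxiliary coordinate, so $V(d)\ge V(d')+1$. It follows that

$$a_vd\le a_vd'-\varepsilon+\varepsilon/2<t_v,$$

which is impossible for an admitted point. Hence $D$ is empty.

The negative coordinates of $d$ thus sum to $-|Z|$. Since $a_0d>0$ and $5n\rho<1$, we have $\sum_vd_v\le0$. The $|Z|$ positive coordinates already found must therefore equal $1$, and there can be no others. So $d$ is a team.

Admission by the objective gives $W(d)\ge2k$. By (4.5) and integrality, some member has $U_i(d)\ge\lambda_{|Z|}$. Call a member of type $R_0$, $R_1$ or $R_2$ a *leader*. These two conditions exclude every team that is not standard:

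- With no leader, $W\le k$.
- With two or more leaders, every member has $U_i\le\lambda_{|Z|}-6$.
- With a single leader $R_0$ or $R_1$ and at least one member $H$, we have $W\le k$.
- With a single leader $R_2$ and at least two members $H$, we have $W\le k$.
- With a single leader $R_2$ and no member $H$, every member has $U_i\le\lambda_{|Z|}-2$. ∎

**4.7. Lemma:** Fix a combinatorial rule. The main variables can be numbered, in a way that depends only on the rule, so that the following holds. For every consistent $t$ with $t_0$ in the window, the numbers $y_j=u_j-\lambda_j$ satisfy these relations for $3\le j\le k$:

(1) if $y_{j-1}\le3$, then $y_j\ge5$;

(2) if $y_{j-2}\le1$, then $y_j\ge5$;

(3) if $y_{j-1}\ge5$ and $y_{j-2}\ge3$, then $y_j\le1$.

In addition, $y_2\ge5$ throughout the window, $y_1\le1$ at its top, and $y_1\ge5$ at its bottom.

**Proof:** The members of an admitted team of size $j$ have $u_i\le\lambda_j+6\frac14$. Let $Z$ and $Z'$ be the member sets of two admitted teams, with $|Z|\le|Z'|$. Then $Z\subseteq Z'$, since otherwise $Z\cup Z'$ would contradict (4.5). So the member sets of admitted teams form a chain.

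By (3.2)(iii) and Lemma 4.6, each of the $k$ main labels is borne by an admitted team. The rule is combinatorial, so these teams have different member sets. Call the sets $Z_1\subset\dots\subset Z_k$, where $|Z_j|=j$. Each label belongs to its own set and the labels are distinct. By induction, the label of $Z_j$ is the element of $Z_j\setminus Z_{j-1}$.

Now $Z_k$ is the set of all main indices, and $Z_{j-1}$ is obtained from $Z_j$ by deleting its label. The chain therefore depends only on the rule. Number the main variables, together with their auxiliary variables, so that $Z_j=\{1,\dots,j\}$. This renumbering leaves $A^*$ unchanged. We have $y_j\le6\frac14$ for all $j$, and (4.5) applied to $Z_j$ then gives $y_j\ge-\frac14$.

For (1), take the team of kind 1 on $Z_j$ with leader $j$. Each member $i<j$ has $U_i=\lambda_{j-1}+4>u_i+\frac14$. The first test must therefore be met by $j$, and so $y_j\ge5\frac34$. The same argument gives $y_1\ge5$ at the bottom of the window.

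For (2), take the team of kind 2 on $Z_j$ in which $j$ has type $H$ and $j-1$ is the leader. Then $U_{j-1}=\lambda_{j-1}+8>u_{j-1}+\frac14$. Each member $i\le j-2$ has $U_i=\lambda_{j-2}+2>u_i+\frac14$. Again $y_j\ge5\frac34$. When $j=2$ there is no member of type $N$, so $y_2\ge5$ always.

For (3), suppose that $y_j>1$, and take an admitted team on $Z_j$. It has $U_j>\lambda_j$, so $j$ has type $R_1$ or $H$. In the first case, $U_{j-1}=\lambda_{j-1}+4<u_{j-1}-\frac14$. In the second case, some $i\in\{j-2,j-1\}$ has type $N$, and then $U_i=\lambda_{j-2}+2<u_i-\frac14$. Both cases contradict admission.

Finally, at the top of the window an admitted team on $Z_1$ must be of kind 0. This gives $y_1\le\frac14$. ∎

These relations make the pattern low, high, high repeat along the levels. The count that follows is the interval covering argument familiar from maps with an orbit of period three [Li and Yorke, 1975].

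**4.8. Lemma:** Suppose that on a closed time interval a trace is consistent with $b$ and a combinatorial rule. Suppose also that $t_0$ stays in the window, starting at its top and ending at its bottom. Then the interval overlaps at least $F_{k-2}$ steps.

**Proof:** Call a closed subinterval a *$j$-sweep* if $y_{j-1}\ge3$ throughout it, while $y_j\le1$ at one end and $y_j\ge5$ at the other. The whole interval is a 3-sweep, by the last sentence of Lemma 4.7 and relations (2) and (3).

Consider a $j$-sweep with $j<k$. Take the part from its high end to the nearest time at which $y_j=3$. On this part $y_j\ge3$. At the high end $y_{j+1}\le1$ by (3), and at the other end $y_{j+1}\ge5$ by (1). This part is a $(j+1)$-sweep.

If $j\le k-2$, also take the part from the low end to the nearest time at which $y_j=3$. On this part $y_j\le3$, so $y_{j+1}\ge5$ throughout by (1). At the low end $y_{j+2}\ge5$ by (2), and at the other end $y_{j+2}\le1$ by (3). This part is a $(j+2)$-sweep.

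The two parts have disjoint interiors. By downward induction, a $j$-sweep contains $F_{k-j+1}$ $k$-sweeps with disjoint interiors. Take $j=3$ and apply Lemma 3.4. ∎

**Proof of (4.2)(b) and (c):** We have $z_{LP}-z_{IP}\ge n\gamma/2$, while the top of the window is at most $n\varepsilon=\gamma/(2000n)$. A run as in (b) therefore starts above the window and ends below it. By continuity, its trace has an interval to which Lemma 4.8 applies. This proves (b).

For (c), we first check that the path has a set with objective value above $z_{LP}$. Let $y$ be a point on the limit ray, and take a set on the path that contains it, by Theorem 2.5. The lattice point $x=\lceil y\rceil+(1,\dots,1)$ has $a_vx>a_vy\ge t_v$ for every constraint $v$. Hence $t_0\ge a_0x\ge a_0y-3n$. This exceeds $z_{LP}$ when $y$ is far enough along the ray.

The run from this set crosses the window. By Theorem 2.4, the $F_{k-2}$ steps given by Lemma 4.8 end in distinct sets with objective value at most $z_{LP}$. All of these sets contain $x^*$. ∎

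The proof uses the combinatorial property only at admitted points. It therefore also covers the rule that chooses the *most* violated constraint, provided that the fractional parts of $x^*$ differ pairwise by at least $2\gamma$. Indeed, an admitted point that violates constraint $v$ does so by an amount within $2\gamma/3$ of the fractional part of $x_v^*$.

Some condition on the starting value is needed in (b), because the completely labeled set itself contains $x^*$. When $m=n$, the construction of Theorem 2.5 at $x^*$ produces that very set, since its first operation solves the integer program.

**4.9. Corollary:** Use Scarf's rule. The order of the constraints may be chosen after the data are seen.

(a) Let $A$ be as in Theorem 4.2, and let $b=Bx^*$ with $x^*$ uniform in $[0,1]^n$. On each grid $h^{-1}\mathbb Z^n$, we have $T\ge F_{k-2}$ with probability at least $1-2n\gamma$.

(b) Let $\gamma\le1/4$. Start from $A^*$ and the right hand side whose linear optimum is $(\frac12,\dots,\frac12)$. Add to every entry independent centered Gaussian noise with standard deviation $0<\sigma\le\delta/n$. With probability at least $1-e^{-n}$, we have $T\ge F_{k-2}$ for $h=1$ and for a set of grid sizes $h$ of lower density at least $1-2n\gamma$.

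**Proof:** In (a), the point $hx^*$ fails to be $\gamma$-fractional with probability at most $2n\gamma$.

In (b), all $n^2+2n$ perturbations are at most $\delta$ in absolute value, except with probability at most $2(n^2+2n)e^{-n^2/2}\le e^{-n}$. In that case $\|B^{-1}\|_\infty\le2$, so each coordinate of $x^*$ is within $(n+2)\delta$ of $\frac12$. This settles $h=1$. The coordinates of $x^*$ are almost surely irrational, so the multiples of each are equidistributed modulo one. This gives the density statement. ∎

With $\gamma=1/4$, the number of steps remains exponential under noise of order $n^{-4}$. No bound polynomial in $n$, $m$ and $1/\sigma$ is therefore possible. The choice $\gamma=n^{-2}$ gives the figures in the abstract.

The cost is also incurred repeatedly along the limit path, and there no right hand side escapes it.

**4.10. Corollary:** Let $\gamma\le1/(4n)$, let $A$ be as in Theorem 4.2, and suppose that $B^{-1}$ has no zero entry, as is true for almost every such $A$. Fix any $b$, any order of the constraints, and any $\ell>0$. On every sufficiently fine grid $h^{-1}\mathbb Z^n$, a run under Scarf's rule that starts at an objective value of at least $z_{LP}+\ell$ has at least $(F_{k-2}-2)\,h\ell/(5n)$ steps.

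**Proof:** Rescale to $\mathbb Z^n$, and index the constraints in the given order. For $z\in[hz_{LP},\,hz_{LP}+h\ell]$, let $y(z)$ be the point of the limit ray with objective value $z$. Each coordinate of $y(z)$ has a nonzero slope that does not depend on $h$. So $y(z)$ is $\gamma$-fractional on a set of measure at least $h\ell/2-O(1)$. For large $h$, choose at least $h\ell/(5n)$ such values of $z$, pairwise at least $2n$ apart.

For each chosen value put $b'=By(z)$. This is $hb$ with the first constraint loosened. The window for $b'$ lies in $(z-2n,z]$ and above the integer optimum for $b'$. These windows are therefore disjoint, and the run crosses all of them.

Within such a window the trace is consistent with $b'$. Only the conditions on constraint 1 need checking, and they are immediate if $t_1=-\infty$. Otherwise some admitted point has label 1 for $hb$. It satisfies constraints $2,\dots,n$, and its objective value exceeds the integer optimum for $b'$. It must therefore violate $b'_1$, which gives (i) and (iii).

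By Lemma 4.8, each crossing overlaps at least $F_{k-2}$ steps. All but two of these lie entirely within the crossing. ∎

## V. The Worst Case in a Given Dimension

When many constraints are allowed, a stage of the construction no longer needs variables of its own. We place the stages along a Hamiltonian path of a cube, with two vertices for each. One further variable makes each stage multiply the number of oscillations by $2L+1$.

**5.1. Definition: The Cube Program:** Let $n\ge3$ and $L\ge3$ be integers, and put $G=2^{n-2}-1$. Write $x=(\xi,s)\in\mathbb Z^{n-1}\times\mathbb Z$. The objective is to maximize $-s$.

List the vertices of $\{0,1\}^{n-1}$ as $\omega_0,\dots,\omega_{2G+1}$, with consecutive vertices adjacent. Let $X$ consist of the points

$$p_{g,r}=(\omega_{2g-1},\,r),\qquad q_{g,r}=(\omega_{2g},\,2L+r)\qquad(1\le g\le G,\ \ 0\le r\le L),$$

together with $q_{0,L+1}=(\omega_0,3L+1)$ and $\bar x=(\omega_{2G+1},3L+2)$.

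For a face $Q$ of the cube, let $D_Q(\xi)$ be the affine function whose value at each vertex is $100L$ times its Hamming distance from $Q$. For $1\le g\le G$, let $Q_g$ be the square through $\omega_{2g-2},\omega_{2g-1},\omega_{2g}$, and let $E_g$ be the edge from $\omega_{2g-1}$ to $\omega_{2g}$.

Let $c_g$ be the affine function of the two free coordinates of $Q_g$ with values $12L+8,\ 0,\ 8L-2$ at these three vertices. Let $c'_g$ be the affine function of the free coordinate of $E_g$ with values $0,\ 2-8L$ at its two vertices. Define

$$\begin{aligned}
\varphi_g&=-4s+c_g(\xi)+D_{Q_g}(\xi),\\
\psi_g&=4s+c'_g(\xi)+D_{E_g}(\xi),\\
\varphi_{G+1}&=-4s+12L+8+D_{\{\omega_{2G}\}}(\xi).
\end{aligned}$$

The constraints come in three groups, in the following order.

1. The functions $\varphi_1,\psi_1,\dots,\varphi_G,\psi_G,\varphi_{G+1}$, in this order, must each be at least $4L+8\frac12$.

2. We require $-\frac12\le\xi_i\le\frac32$ and $|s|\le n+3L+\frac52$. For each vertex $\omega$, let $s^-_\omega$ and $s^+_\omega$ be the least and greatest values of $s$ among the points of $X$ over $\omega$. We also require
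$$s^-_\omega-\tfrac12-D_{\{\omega\}}(\xi)\ \le\ s\ \le\ s^+_\omega+\tfrac12+D_{\{\omega\}}(\xi).$$

3. The $n$ functions $s+(2\xi_i-1)$, for $i<n$, and $s-\sum_i(2\xi_i-1)$ must each be at least $\frac12-n$.

There are fewer than $2^{n+2}$ constraints. Their coefficients are integers of absolute value at most $100L$.

**5.2. Theorem:** There is an absolute constant $c>0$ with the following property. Take any nondegenerate program whose data are within $c/(n^3L)$ of those of the cube program, and use Scarf's rule with the stated order. The limit path is a single ray. The run from the set constructed at $x^*$ in Theorem 2.5 has at least

$$(2L+1)^{2^{n-2}-1}$$

steps, and all its sets contain $x^*$.

**Proof:** We begin with the unperturbed program. The lattice points satisfying group 2 are exactly those of $X$, and they also satisfy group 3. Direct evaluation gives

$$\begin{gathered}
\varphi_g(p_{g,r})=-4r,\qquad\varphi_g(q_{g,r})=-4r-2,\qquad\varphi_g(q_{g-1,r})=4L+8-4r\ge4,\\
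\psi_g(p_{g,r})=4r,\qquad\psi_g(q_{g,r})=4r+2.
\end{gathered}$$

These are the only violations of group 1 on $X$. Indeed, over the fourth vertex of $Q_g$ we have

$$\varphi_g\ge20L+6-4(3L+2)\ge4L+9,$$

and off the relevant face the term $100L$ ensures that the constraint holds. Thus the label $\psi_g$ is borne exactly by the points $p_{g,r}$, and the label $\varphi_{g+1}$ exactly by the points $q_{g,r}$. The only feasible lattice point is $\bar x$.

The constraints of group 3 meet at $x^*=(\frac12,\dots,\frac12,\frac12-n)$. This point satisfies every other constraint with slack at least 1. The average of the rows of group 3 is $-a_0$, and the inverse of their matrix has $\infty$-norm at most 1.

Now perturb the data by at most $\eta=c/(n^3L)$, with $c$ small. The bounds on the variables still ensure boundedness, and still confine the points satisfying group 2 to $\|x\|_\infty=O(n+L)$. On that region all values and slacks change by $O(n^2L\eta)$, which we may take to be less than $\frac14$. The unperturbed slacks at lattice points are halves of odd integers. So the statements about labels remain true, and the displayed values are correct to within $\frac14$.

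The vertex $x^*$ moves by $O(n^2\eta)$, and its slacks change by $O(n^3L\eta)$. The multipliers $1/n$ change by $O(n\eta)$. So $x^*$ remains the linear optimum and strictly satisfies groups 1 and 2.

Suppose that a point $y$ of the limit path had its index $j_1$ in group 1 or 2. It would satisfy group 3, so $a_0y\le a_0x^*$. On the other hand, $a_{j_1}y<a_{j_1}x^*$, and $a_{j_i}y\le a_{j_i}x^*$ for $i\ge2$. The vanishing positive combination then gives $a_0y>a_0x^*$, a contradiction. The limit path is therefore the ray defined by group 3.

The construction of Theorem 2.5 at $x^*$ relaxes the objective with only group 3 in place. The point $p_{1,0}$ strictly satisfies that group, so the starting objective value is at least $-\frac14$. The starting set contains $x^*$, and hence so do all later sets.

Consider the final time interval of the trace, beginning when $t_0=-3L-\frac12$. Throughout this interval, all $p_{g,r}$ and $q_{g,r}$ with $g\ge1$ have $a_0x>t_0$. Let $\alpha_g$ and $\beta_g$ be the placements of $\varphi_g$ and $\psi_g$, with the constant terms included. Call a subinterval a *sweep* of $\alpha_g$ if $\alpha_g=-\infty$ at one end and $\alpha_g\ge0$ at the other.

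The whole interval is a sweep of $\alpha_1$. At its beginning, the only lattice point with label $\varphi_1$, namely $q_{0,L+1}$, is rejected by the objective. So $\alpha_1=-\infty$ by (3.2)(iii). At its end, that point has $a_0x>z_{IP}\ge t_0$, and the blocking principle gives $\alpha_1\ge0$.

Let $1\le g\le G$ and $0\le r\le L$. We examine two positions of $\alpha_g$.

*Suppose that $\alpha_g=-4r-1$.* The point $p_{g,r}$ is not blocked by $\varphi_g$, so it is blocked by $\psi_g$. This gives $\beta_g\ge4r-\frac14$. To be admitted, a point $q_{g,r'}$ would need $r'<r$ because of $\varphi_g$, and $r'\ge r$ because of $\psi_g$. No such point exists, so $\alpha_{g+1}=-\infty$.

*Suppose that $\alpha_g=-4r-3$.* Any admitted $p_{g,r'}$ has $r'\le r$. So $\beta_g\le4r+\frac14$ by (3.2)(iii). The point $q_{g,r}$ is then blocked by neither $\varphi_g$ nor $\psi_g$. It must be blocked by $\varphi_{g+1}$, so $\alpha_{g+1}\ge0$.

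During a sweep, $\alpha_g$ takes the $2L+2$ values $-1,-3,\dots,-4L-3$, at times that can be chosen in monotone order. At these times $\alpha_{g+1}$ is alternately $-\infty$ and nonnegative. Each sweep of $\alpha_g$ therefore contains $2L+1$ sweeps of $\alpha_{g+1}$ with disjoint interiors. We obtain $(2L+1)^G$ sweeps of $\alpha_{G+1}$, and Lemma 3.4 completes the proof. ∎

When $L=3$, the set $X$ has at most $2^{n+1}$ points. The number of steps is then exponential in the number of points that a complete enumeration of $X$ would examine.

The exponent in Theorem 5.2 is close to the largest possible. The reason is the bound of $2^n$ lattice points in a primitive set, which goes back to Doignon [1973], Bell [1977] and Scarf [1977].

**5.3. Theorem:** Let $n\ge3$. Let $T(n,\Delta)$ be the maximum of $T$ over all feasible programs in $n$ variables that satisfy (2.1) and have an integer matrix with entries of absolute value at most $\Delta$. The number of constraints is unrestricted. There is an absolute constant $C$ such that, for $\Delta\ge2^{Cn}$,

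$$\Delta^{(2^{n-2}-1)/3}\ \le\ T(n,\Delta)\ \le\ (n\Delta)^{4n^22^n}.$$

**Proof:** For the lower bound, take the cube program with $L=\lceil\Delta^{1/3}\rceil$. Choose a prime $P$ with $m+1<P\le2(m+1)$, and put $M=\lceil n^3L/c\rceil$. Multiply all data by $PM$. Then add to row $j$ the vector $(1,j,\dots,j^{n-1})$ reduced modulo $P$.

Every $n\times n$ minor is now congruent to a nonzero Vandermonde determinant modulo $P$, so the program is nondegenerate. After division by $PM$ it satisfies the hypothesis of Theorem 5.2. Its entries are $O(2^nn^3L^2)$, which is at most $\Delta$ when $C$ is large enough.

For the upper bound, let $t$ be the placement of a primitive set containing $x^*$. Consider the system $a_jx\ge t_j+n\Delta$, taken over the rows for which $t_j$ is finite. It has no real solution, since rounding a solution would give a lattice point with $Ax>t$.

By the theorems of Farkas and Carathéodory, there is a vector $\pi\ge0$ with at most $n+1$ nonzero entries such that

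$$\sum_j\pi_ja_j=0,\qquad\sum_j\pi_j(t_j+n\Delta)>0 .$$

Nondegeneracy forces exactly $n+1$ nonzero entries. We may scale them to be absolute values of $n\times n$ minors, so that they lie between $1$ and $(n\Delta)^n$. For each of these rows, every $x$ with $Ax\ge t$ satisfies

$$0\le a_jx-t_j\le\sum_i\pi_i(a_ix-t_i)<(n+1)(n\Delta)^{n+1}.$$

By Cramer's rule, every such $x$ is within $(n\Delta)^{2n+3}$ of $x^*$ in each coordinate. The lattice points of all the sets being counted therefore come from one collection of at most $K=(n\Delta)^{n(2n+4)}$ points.

No two lattice points of a primitive set are congruent modulo 2, since their midpoint would lie strictly above the minimum in every row order. A primitive set thus has at most $2^n$ lattice points, and there are at most $K^{2^n}$ ways to choose them.

Once the lattice points are chosen, the slacks for the missing labels among $1,\dots,m$ are forced. At most one further slack remains to be chosen. It is either $s^0$ or a slack that repeats the label of one of the lattice points. Consequently

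$$T\le(2^n+1)K^{2^n}\le(n\Delta)^{4n^22^n}.\qquad∎$$
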